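# Minimax-Optimal Black-Box Privatization of Entropic Secrets under Adaptive Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user holds a random secret and can only simulate the process that leaks it. The user wants to keep every adversary's success probability below $\delta$ at the least utility loss. A recent framework based on $\alpha$-information reaches this goal in a double limit, with no rate, and optimizes adaptive interactions one round at a time. We determine how many simulations the problem takes. Our mechanisms are $\delta$-private at every sample size $m$, and they compete with the *global* optimum of a user who knows the whole leakage function.

Consider $T$ adaptive rounds with query set $\mathcal V$ and reply set $\mathcal O$. For any prior and any inference criterion with guess set $\mathcal G$, the excess loss is $O\big(\sqrt{|\mathcal O|^T\ln(2|\mathcal V||\mathcal G|)/(\delta m)}\big)$ once $\delta$ is at least twice the prior success rate. For exact recovery of a secret in $\mathcal X$, it is $O\big(\sqrt{\Lambda T\ln(|\mathcal O||\mathcal V|)/m}\big)$, where $\Lambda=\delta|\mathcal X|$. For a uniform key, $\Lambda$ is the factor by which the adversary's success may grow, so this rate does not depend on the key length. Both rates are optimal in the worst case up to universal constants, even among algorithms that choose their simulations adaptively after seeing the secret.

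**Keywords:** Black-Box Privatization, Adaptive Composition, PAC Privacy, Sample Complexity, Bagging

## 1 Introduction

A randomly generated secret can be protected more cheaply than an arbitrary one. PAC Privacy [2] shows that simulations of the leakage are enough to calibrate such protection. We ask how close a fixed number of simulations can bring the user to the best protection possible.

### 1.1 Black-Box Leakage Mitigation

The closest work is [1]. Its Theorem 5 gives a sample-based mechanism that meets a posterior budget $\delta$ for any prior and criterion, given an a priori bound on a privacy-loss function. Optimality is asserted as both the sample size and an order parameter $\alpha$ tend to infinity. No rate is given, and a solver for the underlying optimization is assumed.

The order must grow with the entropy. For identification, the certificate of [1] is at least $\sum_o\big(\sum_x \Pr(x,o)^\alpha\big)^{1/\alpha}$, which is at least $|\mathcal X|^{1/\alpha-1}$ by Hölder's inequality. Certifying $\delta=\Lambda/|\mathcal X|$ therefore needs $\alpha\ge\ln|\mathcal X|/\ln\Lambda$.

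Diaz et al. [3] and Grosse et al. [4] give finite-sample guarantees for mechanisms designed from data. They estimate the data distribution in $\ell_1$, so their bounds need at least on the order of $|\mathcal X|$ samples. This excludes cryptographic keys.

**Problem 1 (Finite-sample optimality).** With $m$ simulations and no slack in the privacy budget, how close can the utility loss come to the optimum over all mechanisms?

### 1.2 Adaptive Composition

For a reused secret, Theorems 7–9 of [1] take a division of the budget among rounds as input and choose a locally optimal randomization in each round. Their tightness result concerns the accounting. It does not compare total utility with that of the best interactive mechanism. Zhu, Sridhar and Devadas [5] prove linear composition of mutual information by tracking the posterior over all secrets, and leave intractably large secret spaces to future work.

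**Problem 2 (Globally optimal composition).** Can a black-box user match the best $T$-round mechanism against adaptive queries, using a number of simulations that is polynomial in $T$ and independent of the key length?

### 1.3 Results

The following numbers of simulations suffice for excess loss $\varepsilon$. Here $\delta_0$ is the prior success rate, and one simulation evaluates one secret on the query set.

| Setting (any prior, $T$ rounds) | Simulations | Upper bound | Lower bound |
|---|---|---|---|
| Any criterion, $\delta\ge2\delta_0$ | $O\big(\lvert\mathcal O\rvert^T\ln(2\lvert\mathcal V\rvert\lvert\mathcal G\rvert)/(\delta\varepsilon^2)\big)$ | Theorem 2 | Theorem 5 |
| Identification, $\delta\ge\delta_0$ | $O\big(\Lambda T\ln(\lvert\mathcal O\rvert\lvert\mathcal V\rvert)/\varepsilon^2\big)$ | Theorem 3 | Theorem 4 |

The lower bounds match in the parameter ranges stated in Section 5. Thus Problem 2 has a positive answer for identification and a negative one for general criteria. For example, protecting a 256-bit key at $\delta=2^{-252}$ has the same simulation bound as protecting a 64-bit key at $\delta=2^{-60}$.

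### 1.4 Techniques Overview

We never estimate the privacy risk. It is bounded by construction.

For a general criterion, we hide the true secret among the simulated ones and solve the design problem on this small population. Exchangeability transfers privacy and utility to the real experiment. This cannot certify $\delta<1/(m+1)$ for identification, since the analysis reveals the population to the adversary.

To reach smaller budgets, we keep the reply distribution below a multiple of a *reference rule* computed without the secret. The difficulty is to learn a good reference, which is a strategy on an exponentially large tree. We average the empirically optimal references over all subsets of the simulations. The replies carry at most $T\ln|\mathcal O|$ nats about the subset, whatever the queries are. Hence inserting the true secret changes the average very little on the realized transcript. A clipping step then removes the remaining dependence on the secret.

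## 2 Preliminaries

### 2.1 Interactive Mechanisms

All alphabets are finite and $|\mathcal O|\ge2$. The secret $x\in\mathcal X$ has a prior $p$ of full support, and $\mathcal F:\mathcal X\times\mathcal V\to\mathcal Y$ is the unknown leakage function. In round $t$ the user receives $v_t\in\mathcal V$ and replies with $o_t\in\mathcal O$. The reply may depend on the secret in any way, as the perturbations of [1] may. The static problem is $T=|\mathcal V|=1$.

A *history* is $h=(v_1,o_1,\dots,v_t,o_t)$ with $0\le t\le T$. A *transcript* $\tau$ is a history of $T$ rounds. Write $k=|\mathcal O|^T$.

**Definition 1 (Response rule).** A *rule* is a nonnegative function $M$ on histories such that $M(\emptyset)=1$ and $\sum_oM(hvo)=M(h)$ for every incomplete $h$ and every $v$.

The rule answers $v$ after $h$ with $o$ with probability $M(hvo)/M(h)$. This is the sequence form of a strategy [6]. Every randomized responder has such a description, and mixing responders averages their rules.

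A *querier* $A$ is an adaptive, possibly randomized, query strategy. Let $A(\tau)$ be the product of the probabilities of its queries along $\tau$. The transcript then has law $AM(\tau):=A(\tau)M(\tau)$.

### 2.2 Privacy and Utility Definitions

A *mechanism* is a family $\mathbf M=(M_x)_{x\in\mathcal X}$ of rules. For a criterion $\rho:\mathcal G\times\mathcal X\to\{0,1\}$, the best informed adversary succeeds with probability
$$\mathrm{Succ}(\mathbf M)=\max_A\sum_\tau A(\tau)\max_{g\in\mathcal G}\sum_xp(x)\rho(g,x)M_x(\tau).$$
PAC Privacy [2] asks that $\mathrm{Succ}(\mathbf M)\le\delta$. We assume $\delta_0\le\delta\le1$, where $\delta_0=\max_g\mathbb E\,\rho(g,x)$. *Identification* is the criterion $\rho(g,x)=\mathbf 1\{g=x\}$.

The *record* of $x$ is $z=(x,\mathcal F(x,\cdot))$. Fix any loss $\kappa(z,\tau)\in[0,1]$ and any nonempty set $\mathcal A$ of queriers whose utility matters. For example, $\mathcal A$ may be one honest workload or the set of all queriers. Privacy is always required against all queriers. Put
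$$c(z,M,A)=\sum_\tau AM(\tau)\kappa(z,\tau),\qquad \mathrm{Loss}(\mathbf M)=\sup_{A\in\mathcal A}\mathbb E_{x\sim p}\,c(z,M_x,A),$$
$$\mathrm{OPT}=\min\{\mathrm{Loss}(\mathbf M):\mathrm{Succ}(\mathbf M)\le\delta\}.$$
This minimum covers every noise distribution and every adaptive division of the budget.

**Definition 2 (Black-box algorithm).** An algorithm knows $p,\rho,\kappa,\mathcal A,\delta$. It receives the true record and may obtain $m\ge1$ further records, called *simulations*. Averaging over its hidden coins, which include its choice of simulations, gives a mechanism $\mathbf M^{\mathcal F}$. The algorithm is *$\delta$-private* if $\mathrm{Succ}(\mathbf M^{\mathcal F})\le\delta$ for every $\mathcal F$. Its *excess loss* on $\mathcal F$ is $\mathrm{Loss}(\mathbf M^{\mathcal F})-\mathrm{OPT}$.

Our algorithms use records $z_1,\dots,z_m$ of secrets drawn independently from $p$. Our lower bounds allow any adaptive choice.

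### 2.3 Bayesian Analysis by Domination

Define the *cap* $L(x)=\delta/p(x)$, also written $L(z)$. For identification, $L(x)\ge1$ and $\mathbb E\,L(x)=\delta|\mathcal X|=\Lambda$.

**Lemma 1 (Domination).** *For identification, $\mathrm{Succ}(\mathbf M)\le\delta$ if and only if some rule $Q$ satisfies $M_x\le L(x)Q$ for all $x$.*

This is the classical case of a known duality for the min-entropy of interactive strategies [7,8]. We include a proof for completeness.

## 3 Privatization with Finite-Sample Optimality

### 3.1 An Efficient Solver for Static Identification

By Lemma 1, the static problem reduces to learning $Q$. Given $Q$ and $z$, let $\mathrm{Fill}(Q,z)$ visit the outputs in increasing order of $\kappa(z,o)$. It gives each output mass $L(z)Q(o)$, stopping partway when the total reaches 1. Let $\lambda(Q,z)$ be the loss of the last output that receives mass. Put $\bar L=\max_xL(x)$, which equals $\Lambda$ for a uniform prior.

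**Algorithm 1 (Static solver).**
1. Let $Q_1$ be uniform and $\eta=\sqrt{\ln|\mathcal O|/(\bar Lm)}$.
2. For $i=1,\dots,m$, set $g_i(o)=L(z_i)\big(\lambda(Q_i,z_i)-\kappa(z_i,o)\big)_+$ and $Q_{i+1}(o)\propto Q_i(o)e^{\eta g_i(o)}$.
3. Draw $i\in[m]$ uniformly. For the true record $z$, release a sample from $\mathrm{Fill}(Q_i,z)$.

**Theorem 1 (Static identification).** *Algorithm 1 is $\delta$-private and has excess loss at most $2\sqrt{\bar L\ln|\mathcal O|/m}$. It uses $O(m|\mathcal O|\ln|\mathcal O|)$ arithmetic operations and evaluations of $\kappa$.*

### 3.2 General Inference under an Arbitrary Prior

Now let $\rho$ and $T$ be arbitrary, with $\gamma:=\delta-\delta_0>0$. For a multiset $S$ of records, define $\mathrm{Succ}_S$, $\mathrm{Loss}_S$ and $\delta_0(S)$ by using the empirical law of $S$ as the prior. Put
$$n=m+1,\qquad H=k\ln(2|\mathcal V||\mathcal G|),\qquad \Delta=2\sqrt{\delta H/n}.$$

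**Algorithm 2 (Hiding among simulations).**
1. If $\Delta\ge\gamma$, give constant replies and stop.
2. Form the multiset $S$ of the $m$ simulations and the true record $z$.
3. As a function of $S$ alone, choose $\mathbf M^S$ to minimize $\mathrm{Loss}_S$ subject to $\mathrm{Succ}_S\le\delta_0(S)+\gamma-\Delta$.
4. Reply with the rule that $\mathbf M^S$ assigns to $z$.

Constant replies are feasible in step 3. In the static case, that step is a linear program with $O(m|\mathcal O|)$ variables and $O((m+|\mathcal G|)|\mathcal O|)$ constraints.

**Theorem 2 (Arbitrary criteria).** *For every prior, criterion, loss and $\mathcal A$, Algorithm 2 is $\delta$-private. On every $\mathcal F$ its excess loss is at most*
$$\frac{8}{\delta-\delta_0}\sqrt{\frac{\delta\,|\mathcal O|^T\ln(2|\mathcal V||\mathcal G|)}{m+1}}.$$

For finite alphabets and bounded losses, this replaces the double limit in [1, Theorem 5] by an explicit rate. It needs no a priori bound on the privacy loss, and it gives global optimality under composition.

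## 4 Globally Optimal History-Dependent Mechanisms

For identification, we now replace $1/\delta$ by $\Lambda$ and make the dependence on $T$ linear. We compare distributions by their triangular discrimination,
$$d(\mu,\nu)=\sum_\tau\frac{(\mu(\tau)-\nu(\tau))^2}{\mu(\tau)+\nu(\tau)},\qquad 0/0:=0.$$

The first lemma moves a rule from under one reference to under another. A single modified rule serves all queriers, and no factor of $T$ is lost.

**Lemma 2 (Causal clipping).** *Let $L\ge1$, and let $P,R,Q$ be rules with $P\le LR$. There is a rule $M=\mathrm{Clip}_L(P,R,Q)$ such that $M\le LQ$ and, for every querier $A$,*
$$\mathrm{TV}(AM,AP)\le\sqrt{8L\,d(AR,AQ)}.$$

The second lemma shows that averaging over subsets makes any family of references stable.

**Lemma 3 (Stability against adaptive queries).** *Let $(Q^\sigma)_{\sigma\in\{0,1\}^n}$ be arbitrary rules and let $\sigma$ be uniform. Put $Q_i=\mathbb E[Q^\sigma\mid\sigma_i=0]$ and $R_i=\mathbb E[Q^\sigma\mid\sigma_i=1]$. For every querier $A$,*
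$$\sum_{i=1}^nd(AR_i,AQ_i)\le4T\ln|\mathcal O|.$$

For each multiset $S$ of records, fix a minimizer $\big(Q^S,(M^S_z)_{z\in S}\big)$ of the convex program
$$\mathrm{Val}(S)=\min\Big\{\sup_{A\in\mathcal A}\sum_{z\in S}c(z,M_z,A)\ :\ Q,M_z\text{ are rules and }M_z\le L(z)Q\text{ for }z\in S\Big\}.\tag{1}$$
The sum counts multiplicity, and equal records share a rule. The feasible set is nonempty and compact, so a minimizer exists.

**Algorithm 3 (Bagged reference with clipping).** Below, $I$ is a uniformly random subset of $[m]$ and $S_I=\{z_i:i\in I\}$.
1. From the simulations alone, compute $Q=\mathbb E_I\,Q^{S_I}$.
2. For the true record $z$, compute $R=\mathbb E_I\,Q^{S_I+z}$ and $P=\mathbb E_I\,M_z^{S_I+z}$.
3. Reply with $\mathrm{Clip}_{L(z)}(P,R,Q)$.

**Theorem 3 (Optimal adaptive composition).** *Consider identification under any prior, with any $\delta\ge\delta_0$, loss and $\mathcal A$. Algorithm 3 is $\delta$-private conditionally on every outcome of the simulations, so privacy survives their publication. On every $\mathcal F$ its excess loss is at most*
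$$8\sqrt{\frac{\Lambda\,T\ln(|\mathcal O||\mathcal V|)}{m+1}}.$$
*If $\mathcal A$ is a single querier, the excess loss is at most $6\sqrt{\Lambda T\ln|\mathcal O|/(m+1)}$.*

*Remark 1 (Other caps).* The proof works for any caps $L(x)\ge1$, with $\Lambda=\mathbb E\,L(x)$. The benchmark is then the best mechanism satisfying $M_x\le L(x)Q$ for some $Q$. This has two uses.

- A constant cap $L$ bounds the maximal leakage [9] by $\ln L$. It gives $\mathrm{Succ}\le L\delta_0$ for all criteria at once, including approximate reconstruction.
- For a prior with a long tail, one may lower the cap to 1 outside a set $\mathcal X'$. Then $\Lambda\le\delta|\mathcal X'|+1$. The benchmark rises by at most $p(\mathcal X\setminus\mathcal X')$, because the excluded secrets can reply with $Q$.

*Remark 2 (Cost of a simulation).* A record costs $|\mathcal V|$ evaluations of $\mathcal F$, whereas the local method of [1] evaluates only queries already asked. If $\kappa$ depends only on the leakage of the queries in $\tau$, it suffices to evaluate the queries that $\mathcal A$ can ask.

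Global optimality does require looking ahead. Take $T=2$, binary replies, and loss $\mathbf 1\{o_1=\mathcal F(x,v_2)\}$. Let $\mathcal F$ be blank except at one random query, where it equals a random bit common to all secrets. Then $\mathrm{OPT}=0$. An algorithm that inspects at most half the queries before its first reply has expected loss at least $1/4$ against the worst querier.

## 5 Matching Lower Bounds

Both theorems hold for algorithms with unlimited computation that choose their simulations adaptively after seeing the true record. The constants $c_0>0$ and $N_0$ are universal.

**Theorem 4 (Identification).** *Let $L,m\ge1$ be integers with $2L\le|\mathcal O|^{T/2}$, and suppose $T\ge2$ or $|\mathcal V|=1$. Let $\mathcal A$ contain all queriers. Let $p$ be uniform on a sufficiently large $\mathcal X$, and let $\delta=L/|\mathcal X|$, so that $\Lambda=L$. There are a leakage alphabet and a loss for which every $\delta$-private algorithm has, on some $\mathcal F$, excess loss at least*
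$$c_0\min\Big\{1,\sqrt{LT\ln(|\mathcal O||\mathcal V|)/m}\Big\}.$$

**Theorem 5 (General criteria).** *Let $N\ge N_0$, $k=|\mathcal O|^T\ge4$ and $\delta\le1/2$, with $k,m,1/\delta\le N^{1/100}$. Let $p$ be uniform and $|\mathcal X|=|\mathcal G|=4N$. There are a criterion with $\delta_0\le\delta/2$, a leakage alphabet and a loss with the following property. For any $\mathcal V$ and $\mathcal A$, every $\delta$-private algorithm has, on some $\mathcal F$, excess loss at least*
$$c_0\min\Big\{1,\sqrt{|\mathcal O|^T\ln|\mathcal G|/(\delta m)}\Big\}.$$

Theorem 4 matches Theorems 1 and 3. Theorem 5 matches Theorem 2 whenever $|\mathcal V|\le|\mathcal G|$. In particular, a framework that is near-optimal for *every* criterion needs $\Omega(1/\delta)$ simulations, whichever divergence it uses.

## 6 Additional Related Work

**Mechanism design and leakage estimation.** When the leakage is known, optimal mechanisms under maximal leakage are studied in [10], and linear programs for Bayesian privacy in [11]. Black-box estimation of a system's vulnerability is studied in [12,13]. Our task is to construct a near-optimal mechanism that is private for every black box.

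**Origins of the tools.** Bagging is due to Breiman [14]. Soloff, Barber and Willett [15] prove that bagged distributions on $K$ points have mean-square total-variation stability of order $(\ln K)/n$. Lemma 3 is an interactive counterpart of their result. Its proof bounds the information about random selector bits, in the manner of Steinke and Zakynthinou [16].

Clipping a distribution to an envelope is used in locally private sampling [17]. Algorithm 1 applies exponential weights [18] with an online-to-batch conversion. Algorithm 2 treats the true input symmetrically with the sample, as conformal prediction does [19].

## 7 Conclusion and Future Prospects

We have determined the minimax simulation cost of black-box privatization, both for arbitrary criteria and for identification, including adaptive composition.

Three limitations remain.

- The interactive results bound simulations and not running time. Algorithms 2 and 3 solve programs of size exponential in $T$, and Algorithm 3 averages over $2^m$ subsets.
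- Theorems 1 and 3 treat deterministic leakage. Randomized leakage whose coins the user holds falls under Theorem 2, by appending the coins to the secret and letting $\rho$ ignore them.
- The lower bounds use worst-case losses and criteria. Structured problems, such as Hamming reconstruction with squared error, may admit faster rates.

## A Proof of Lemma 1

If $p(x)M_x\le\delta Q$ for all $x$, then $\mathrm{Succ}(\mathbf M)\le\delta\max_A\sum_\tau AQ(\tau)=\delta$.

Conversely, put $U(\tau)=\max_xp(x)M_x(\tau)$ on transcripts and $U(h)=\max_v\sum_oU(hvo)$ on shorter histories. Backward induction gives $U(\emptyset)=\mathrm{Succ}(\mathbf M)\le\delta$ and $U(h)\ge p(x)M_x(h)$ for all $x,h$.

Set $Q(\emptyset)=1$ and proceed down the tree. If $\delta Q(h)\ge U(h)$, then $\delta Q(h)\ge\sum_oU(hvo)$ for each $v$. We can therefore choose values $Q(hvo)\ge U(hvo)/\delta$ whose sum over $o$ is $Q(h)$. The resulting rule satisfies $\delta Q\ge U\ge p(x)M_x$. ∎

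## B Proof of Theorem 1

Since $\mathrm{Fill}(Q_i,z)\le L(z)Q_i$ and $Q_i$ is independent of the secret, Lemma 1 gives privacy. Sorting dominates the running time. For the loss we may assume $\bar L\ln|\mathcal O|\le m$, as otherwise the bound exceeds 1. Then $0\le\eta g_i\le1$.

Write $\lambda_i=\lambda(Q_i,z_i)$. The distribution $\mathrm{Fill}(Q_i,z_i)$ saturates every output with loss below $\lambda_i$ and uses none with loss above it. Its loss is therefore $\lambda_i-\langle Q_i,g_i\rangle$. This is nonnegative, so $\langle Q_i,g_i\rangle\le1$ and $\langle Q_i,g_i^2\rangle\le\bar L$.

Let $\mathbf M^*$ be optimal, with reference $Q^*$ from Lemma 1. Its loss on $z_i$ is at least
$$\lambda_i-\sum_oM^*_{x_i}(o)\big(\lambda_i-\kappa(z_i,o)\big)_+\ge\lambda_i-\langle Q^*,g_i\rangle.$$
Using $e^u\le1+u+u^2$ for $|u|\le1$,
$$\eta\sum_i\langle Q^*,g_i\rangle-\ln|\mathcal O|\le\ln\big\langle Q_1,e^{\eta\sum_ig_i}\big\rangle=\sum_i\ln\langle Q_i,e^{\eta g_i}\rangle\le\eta\sum_i\langle Q_i,g_i\rangle+\eta^2m\bar L.$$
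The average loss difference on $z_1,\dots,z_m$ is thus at most $\ln|\mathcal O|/(\eta m)+\eta\bar L=2\sqrt{\bar L\ln|\mathcal O|/m}$. Each $z_i$ is independent of $Q_i$ and has the law of the true record. Taking expectations finishes the proof. ∎

## C Proof of Theorem 2

The claimed bound equals $4\Delta/\gamma$. It is trivial if $\Delta\ge\gamma$, and constant replies are private. Assume $\Delta<\gamma$, which implies $H\le\delta n$.

*Step 1: Deviations.* Let $a\in\{\delta,1\}$. Let $\Phi$ be a family of at most $e^H-1$ functions of a record, with values in $[0,1]$ and means at most $a$. For $f\in\Phi$ and $0<\eta\le1$, the inequality $e^u\le1+u+u^2$ gives $\mathbb E\,e^{\eta(f-\mathbb Ef)}\le e^{\eta^2a}$. Write $\mathbb E_S$ for the empirical mean. Jensen's inequality, with $\eta=\sqrt{H/(an)}$, yields
$$\mathbb E\max_{f\in\Phi}(\mathbb E_Sf-\mathbb Ef)_+\le\frac{\ln\big(1+|\Phi|e^{n\eta^2a}\big)}{\eta n}\le\frac H{\eta n}+\eta a=2\sqrt{aH/n}.\tag{2}$$

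A deterministic adversary assigns a query to each of fewer than $k$ reply prefixes and a guess to each of $k$ reply strings. There are at most $(|\mathcal V||\mathcal G|)^k\le e^H-1$ such adversaries. Randomized strategies are mixtures of deterministic ones.

Fix an optimal $\mathbf M^*$. Apply (2) to the functions $\rho(g,\cdot)$, to the winning probabilities against $\mathbf M^*$, and to the losses of $\mathbf M^*$ under deterministic queriers. This gives
$$\mathbb E\,\delta_0(S)\le\delta_0+\Delta,\qquad\mathbb E\big(\mathrm{Succ}_S(\mathbf M^*)-\delta\big)_+\le\Delta,$$
$$\mathbb E\,\mathrm{Loss}_S(\mathbf M^*)\le\mathrm{OPT}+2\sqrt{H/n}\le\mathrm{OPT}+\Delta/\gamma.$$
The variance bound for one optimal prior guess also gives $\mathbb E(\delta_0-\delta_0(S))_+\le\sqrt{\delta_0/n}\le\Delta$.

*Step 2: Privacy.* The $n$ records are i.i.d. Given the multiset $S$, the true record therefore has the empirical law of $S$. Every adversary succeeds with probability at most
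$$\mathbb E\,\mathrm{Succ}_S(\mathbf M^S)\le\mathbb E\,\delta_0(S)+\gamma-\Delta\le\delta.$$

*Step 3: Utility.* By the same conditioning, the algorithm's loss is at most $\mathbb E\,\mathrm{Loss}_S(\mathbf M^S)$. Put
$$y=\big(\mathrm{Succ}_S(\mathbf M^*)-\delta_0(S)-\gamma\big)_+,\qquad s=\min\{1,(\Delta+y)/\gamma\}.$$
Step 1 gives $\mathbb Ey\le2\Delta$, so $\mathbb Es\le3\Delta/\gamma$.

Mix $\mathbf M^*$, with weight $1-s$, and constant replies, with weight $s$. Since $\mathrm{Succ}_S$ is convex, the mixture has success at most $\delta_0(S)+(1-s)(\gamma+y)$. If $s<1$, then
$$(1-s)(\gamma+y)=(\gamma-\Delta-y)(\gamma+y)/\gamma\le\gamma-\Delta.$$
The same bound is immediate if $s=1$. The mixture is thus feasible, and $\mathrm{Loss}_S(\mathbf M^S)\le\mathrm{Loss}_S(\mathbf M^*)+s$. Taking expectations gives loss at most $\mathrm{OPT}+4\Delta/\gamma$. ∎

## D Proof of Lemma 2

*Step 1: Construction.* If $R(h)>0$, let $w(h)$ be the minimum of $Q(h')/R(h')$ over all prefixes $h'$ of $h$, including $\emptyset$ and $h$. Otherwise let $w(h)=0$. Put $P'=wP$. Then
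$$P'\le P,\qquad P'\le LQ,\qquad\sum_oP'(hvo)\le P'(h).$$
Set $M(\emptyset)=1$ and proceed down the tree, maintaining $P'\le M\le LQ$. Given this at $h$, each $v$ satisfies
$$\sum_oP'(hvo)\le M(h)\le\sum_oLQ(hvo).$$
So we can choose $M(hvo)\in[P'(hvo),LQ(hvo)]$ with sum $M(h)$ over $o$. To be definite, use the same convex combination of the endpoints for every $o$. The construction does not involve $A$.

*Step 2: Distance.* Both $AM$ and $AP$ dominate $AP'$. By Cauchy–Schwarz and $P\le LR$,
$$\mathrm{TV}(AM,AP)\le\mathbb E_{AP}[1-w(\tau)]\le\big(L\,\mathbb E_{AR}(1-w(\tau))^2\big)^{1/2}.$$
Let $h_t$ be the history after round $t$, and put $r_t=Q(h_t)/R(h_t)$. Under $AR$, given $h_t$ and the next query $v$, the mean of $r_{t+1}$ is at most $\sum_oQ(h_tvo)/R(h_t)=r_t$. Thus $r_t$ is a supermartingale. Since $r\mapsto(1-r)_+$ is convex and nonincreasing, $(1-r_t)_+$ is a nonnegative submartingale. Its maximum is $1-w(\tau)$. Doob's $L^2$ inequality gives
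$$\mathbb E_{AR}(1-w(\tau))^2\le4\,\mathbb E_{AR}(1-r_T)_+^2=4\sum_{\tau:\,AR>AQ}\frac{(AR-AQ)^2}{AR}\le8\,d(AR,AQ).\qquad∎$$

## E Proof of Lemma 3

Draw $\sigma$ and then $\tau\sim AQ^\sigma$. Each query is independent of $\sigma$ given the preceding history. By the chain rule,
$$I(\sigma;\tau)=\sum_tI(\sigma;o_t\mid h_{t-1},v_t)\le T\ln|\mathcal O|.$$
The bits $\sigma_i$ are independent, so $\sum_iI(\sigma_i;\tau)\le I(\sigma;\tau)$.

The law of $\tau$ is $(AR_i+AQ_i)/2$, and $\Pr(\sigma_i=1\mid\tau)=AR_i/(AR_i+AQ_i)$. Pinsker's inequality gives
$$I(\sigma_i;\tau)\ge2\,\mathbb E\big(\Pr(\sigma_i=1\mid\tau)-\tfrac12\big)^2=\tfrac14\,d(AR_i,AQ_i).$$
Summing over $i$ proves the lemma. ∎

## F Proof of Theorem 3

Averaging the constraints of (1) gives $P\le L(z)R$, so Lemma 2 applies. The final rule is at most $L(z)Q$, and $Q$ depends only on the simulations. Lemma 1 gives privacy for each outcome of the simulations.

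*Step 1: Symmetrization.* Let $n=m+1$ and let $z_n$ be the true record. For uniform $\sigma\in\{0,1\}^n$, write $S_\sigma=\{z_i:\sigma_i=1\}$. With the records fixed, define
$$Q_i=\mathbb E_\sigma[Q^{S_\sigma}\mid\sigma_i=0],\qquad R_i=\mathbb E_\sigma[Q^{S_\sigma}\mid\sigma_i=1],\qquad P_i=\mathbb E_\sigma[M_{z_i}^{S_\sigma}\mid\sigma_i=1].$$
These are the rules the algorithm would compute if $z_i$ were the true record and the others were its simulations. Fix $A\in\mathcal A$. By exchangeability and Lemma 2, the expected loss under $A$ is at most
$$\frac1n\mathbb E\sum_ic(z_i,P_i,A)+\frac1n\mathbb E\sum_i\sqrt{8L(z_i)\,d(AR_i,AQ_i)}.\tag{3}$$
Since $c$ is linear in the rule, the first term equals
$$\frac2n\,\mathbb E\sum_{i:\sigma_i=1}c\big(z_i,M^{S_\sigma}_{z_i},A\big)\le\frac2n\,\mathbb E\,\mathrm{Val}(S_\sigma).$$
By Cauchy–Schwarz, Lemma 3 and Jensen's inequality, the second term is at most $\sqrt{32\Lambda T\ln|\mathcal O|/n}$.

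*Step 2: Comparison with the optimum.* Let $\mathbf M^*$ be optimal, with reference $Q^*$ from Lemma 1. This pair is feasible in (1) for every multiset. If $\mathcal A$ is a single querier, it follows that $\mathbb E\,\mathrm{Val}(S_\sigma)\le(n/2)\mathrm{OPT}$. This proves the second bound of the theorem.

For general $\mathcal A$, let $K=(|\mathcal O||\mathcal V|)^T$ be the number of transcripts. For $Q^*(\tau)>0$, define
$$\xi_i(\tau)=\sigma_i\,\kappa(z_i,\tau)\,M^*_{x_i}(\tau)/Q^*(\tau)\in[0,L(z_i)].$$
For $\eta>0$, put
$$\Xi=\max_{\tau:\,Q^*(\tau)>0}\ \sum_i\Big(\xi_i(\tau)-\mathbb E\xi_i(\tau)-\frac\eta2\xi_i(\tau)^2\Big).$$
Since $e^{u-u^2/2}\le1+u$ for $u\ge0$, we have $\mathbb E\,e^{\eta\xi_i-\eta^2\xi_i^2/2}\le e^{\eta\mathbb E\xi_i}$. Independence over $i$ gives $\mathbb E\,e^{\eta\Xi}\le K$, and hence $\mathbb E\,\Xi\le(\ln K)/\eta$.

For any querier $A'$, the mean of $\xi_i(\tau)$ under $\tau\sim A'Q^*$ is $\sigma_ic(z_i,M^*_{x_i},A')$. The mean of its square is at most $\sigma_iL(z_i)$. An average over $\tau$ is at most the maximum, so simultaneously for all $A'\in\mathcal A$,
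$$\sum_i\sigma_ic(z_i,M^*_{x_i},A')\le\frac n2\mathrm{OPT}+\Xi+\frac\eta2\sum_i\sigma_iL(z_i).$$
With $\eta=2\sqrt{\ln K/(n\Lambda)}$, this gives
$$\mathbb E\,\mathrm{Val}(S_\sigma)\le\frac n2\mathrm{OPT}+\frac{\ln K}\eta+\frac{\eta n\Lambda}4=\frac n2\mathrm{OPT}+\sqrt{n\Lambda\ln K}.$$
Thus (3) is at most $\mathrm{OPT}+(2+\sqrt{32})\sqrt{\Lambda\ln K/n}$ for every $A\in\mathcal A$. Finally, $2+\sqrt{32}<8$. ∎

## G Proof of Theorem 4

*Step 1: The game.* The first $t$ replies encode a pair $(j,s)\in[L]\times\Sigma$, with one reply string per pair. The last $T-t$ queries form a challenge $a\in C=\mathcal V^{T-t}$. There are two cases.

- (a) If $|\mathcal O|\ge|\mathcal V|$, take $t=T$, $r=\lfloor k/(2L)\rfloor$ and $\Sigma=\{0,1\}\times[r]$. Here $C$ has one element.
- (b) Otherwise $T\ge2$. Take $t=\lceil T/2\rceil$, $\Sigma=\{0,1\}$ and $r=|C|$.

The encodings exist because $2L\le|\mathcal O|^{T/2}$. In both cases we identify $\Sigma\times C$ with $\{0,1\}\times[r]$. We have $2r\ge\sqrt k$ in (a) and $r\ge|\mathcal V|^{T/3}$ in (b). Hence
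$$\ln(2r)\ge\tfrac T6\ln(|\mathcal O||\mathcal V|).\tag{4}$$

The leakage ignores the query and equals $(j(x),b(x))\in[L]\times\{0,1\}^{\Sigma\times C}$. The *gain* $1-\kappa$ equals $b_{s,a}(x)$ if the replies encode $(j(x),s)$ for some $s$. Otherwise it is 0.

*Step 2: A random leakage function.* Put
$$n_0=1+16m/L,\qquad\varepsilon=\min\Big\{\tfrac14,\sqrt{\ln(1+r/64)/(6n_0)}\Big\}.$$
Draw $\theta_1,\dots,\theta_L$ independently and uniformly from $\Sigma\times C$. Independently for each $x$, draw $j(x)$ uniformly and then draw independent bits $b(x)$ as follows.

- In case (a), the bit at $\theta_{j(x)}$ has mean $3/4$ and the others have mean $3/4-\varepsilon$.
- In case (b), the bit at $\theta_{j(x)}$ has mean $3/4-\varepsilon$ and the others have mean $3/4$.

In both cases, each $j$ has exactly one *good* value $s_j$, all of whose bits have mean $3/4$. There is also a challenge $a_j$ at which every other $s$ has mean $3/4-\varepsilon$. The value $s_j$ determines the first coordinate of $\theta_j$.

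Let $\omega$ be the largest deviation, over $j,s,a$, of $L\Pr_x[j(x)=j,\ b_{s,a}(x)=1]$ from the corresponding mean. By the law of large numbers, $\mathbb E\,\omega\to0$ as $|\mathcal X|\to\infty$.

*Step 3: Gains.* Consider the mechanism that replies $(j(x),s_{j(x)})$ and then constants. It uses at most $L$ reply strings, so it is private. Its gain is at least $3/4-\omega$ against every querier.

Now run the algorithm against the querier that uses fixed queries for $t$ rounds and answers $(j,s)$ with $a_j$. For fixed $\mathcal F$, let $\mu(j,s)$ be the maximum over $x$ of the probability of replying $(j,s)$. Privacy gives $\sum_{j,s}\mu(j,s)\le L$.

Let $\Gamma_+$ and $\Gamma_-$ be the gains earned from good and other pairs. Let $\mu_+$ and $\mu_-$ be the corresponding sums of $\mu$. Then
$$\Gamma_+\le(\tfrac34+\omega)\mu_+/L,\qquad\Gamma_-\le(\tfrac34-\varepsilon+\omega)\mu_-/L.$$
It follows that $(1-\tfrac43\varepsilon)\Gamma_++\Gamma_-\le\tfrac34-\varepsilon+\omega$. The excess loss is therefore at least
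$$\varepsilon-\tfrac43\varepsilon\,\Gamma_+-2\omega.\tag{5}$$

*Step 4: The good value is hard to find.* The mean of $\Gamma_+$ is at most the best probability of guessing the first coordinate of $\theta_{j(x)}$ from the $m+1$ records. We may assume these records belong to distinct secrets. Given $\theta$, their leakage values are then i.i.d., however the secrets are chosen.

By Markov's inequality, at most $n_0$ of the records have label $j(x)$, except with probability $1/16$. Condition on such labels. Only the bits of these records carry information about $\theta_{j(x)}$. Let $\nu_e$ be their law when its first coordinate is $e$. Let $\nu$ be their law when every bit has the background mean $u\in[1/2,3/4]$.

The ratio $\nu_e/\nu$ is an average of $r$ likelihood ratios, which are independent under $\nu$. Thus
$$\chi^2(\nu_e\|\nu)\le\frac{\big(1+\varepsilon^2/(u(1-u))\big)^{n_0}-1}r\le\frac{e^{6\varepsilon^2n_0}-1}r\le\frac1{64}.$$
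Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, we get $\mathrm{TV}(\nu_0,\nu_1)\le1/8$. Hence $\mathbb E\,\Gamma_+\le\frac12+\frac1{16}+\frac1{16}=\frac58$.

By (5), the mean excess loss is at least $\varepsilon/6-2\,\mathbb E\,\omega$, which is at least $\varepsilon/7$ for large $\mathcal X$. Finally, $\ln(1+r/64)=\Omega(\ln(2r))$ and $n_0\le17\max\{1,m/L\}$. Together with (4), these give the theorem. ∎

## H Proof of Theorem 5

We construct two distributions over leakage functions. Under the first, exact release is private with high probability. Under the second, hidden biases make exact release unsafe. An algorithm that cannot tell them apart must distort both.

Throughout, $N$ is large enough for the stated numerical inequalities. Put
$$J=\lfloor k/4\rfloor,\quad\varepsilon=\min\Big\{1,\sqrt{\tfrac{J\ln N}{32\delta m}}\Big\},\quad\beta=\frac\delta{1+\varepsilon/2},\quad B=N^{1/8},\quad\zeta=N^{-1/8}.$$
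The hypotheses give $\varepsilon\ge N^{-1/200}$, $\beta\ge\frac23N^{-1/100}$ and $\delta-\beta\ge\frac13N^{-3/200}$. Write $\langle f\rangle$ for the average of $f(\theta)$ over $\theta\in[N]$.

*Step 1: The criterion.* Let $\mathcal X=\{0,1\}\times[2N]$, and let $s(x)$ be the first bit of $x$. Let $\mathcal G=\{0,1\}\times[N]\times\{0,1\}$. Draw a table $\ell:[N]\times\mathcal X\to\{0,1,*\}$ with independent entries, taking each of 0 and 1 with probability $\beta$. The guess $(s,\theta,b)$ succeeds on $x$ when $s=s(x)$ and $\ell(\theta,x)=b$. Define
$$\psi(\theta,x,b)=\mathbf 1\{\ell(\theta,x)=b\}-\mathbf 1\{\ell(\theta,x)=1-b\}.$$

For a list $\pi=((x_1,b_1),\dots,(x_i,b_i))$ with $0\le i\le m$, put $u_\pi(\theta)=\prod_l(1+\varepsilon\psi(\theta,x_l,b_l))$ if every initial partial product is at most $B$. Otherwise put $u_\pi(\theta)=0$.

Some table has both of the following properties.

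- (i) Every guess has prior success at most $\beta/2+N^{-1/4}$.
- (ii) For every list $\pi$, every $x$ not in $\pi$, every bit $b$ and $e\in\{1,2\}$,
$$\big|\big\langle u_\pi^e\cdot(\mathbf 1\{\ell(\cdot,x)=b\}-\beta)\big\rangle\big|\le\zeta.$$

Indeed, Hoeffding's inequality bounds the failure probability of (i) by $4Ne^{-16\sqrt N}$. For (ii), condition on all columns other than that of $x$, which fixes $u_\pi$. Each of the at most $16N(8N)^{m+1}$ inequalities then fails with probability at most $2e^{-2N\zeta^2/B^4}=2e^{-2N^{1/4}}$. The total is below 1.

Fix such a table. Property (i) gives $\delta_0\le\delta/2$.

*Step 2: The null distribution.* The leakage ignores the query and equals $(s(x),j(x),b(x))\in\{0,1\}\times[J]\times\{0,1\}$. Identify these $4J\le k$ values with distinct reply strings. Let $E$ be the event that the reply string equals the leakage. The loss is 0 on $E$ and 1 otherwise.

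Under the null distribution, the pairs $(j(x),b(x))$ are independent and uniform. Apply Hoeffding's inequality and a union bound over leakage values and guesses. With probability at least $1-1/N$, exact release has success at most
$$4J\Big(\frac{\beta/2+N^{-1/4}}{2J}+N^{-1/4}\Big)\le\beta+(k+2)N^{-1/4}\le\delta.$$
In that event $\mathrm{OPT}=0$.

Fix $A\in\mathcal A$. Let $\Pr_0$ and $\mathbb E_0$ refer to running the algorithm against $A$ on a null function. The mean excess loss is at least
$$1-{\Pr}_0(E)-1/N.\tag{6}$$
We may assume that the algorithm simulates exactly $m$ distinct secrets $x_1,\dots,x_m$, all different from the true secret $x$.

*Step 3: Truncated likelihoods.* Fix $j$. Let $\pi_j$ list, in order, the pairs $(x_i,b(x_i))$ with $j(x_i)=j$. Let $u_i$ be the function associated with the part of this list seen after $i$ simulations, so $u_0=1$. Put
$$u_i'=u_{i-1}\cdot\big(1+\varepsilon\,\mathbf 1\{j(x_i)=j\}\,\psi(\cdot,x_i,b(x_i))\big).$$
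Then $u_i=u_i'\mathbf 1\{u_i'\le B\}\ge u_i'-u_i'^2/B$. Also, (ii) gives $\langle u_i'\rangle\ge\langle u_{i-1}\rangle-2\zeta$. Therefore
$$\langle u_{\pi_j}\rangle\ge1-e_j,\qquad e_j:=2m\zeta+\frac1B\sum_{i=1}^m\langle u_i'^2\rangle.\tag{7}$$

Under the null, $(j(x_i),b(x_i))$ is uniform given the past and the choice of $x_i$. The term linear in $\psi$ thus has mean zero, and (ii) gives
$$\mathbb E_0\big[\langle u_i'^2\rangle\mid\text{past},x_i\big]=\langle u_{i-1}^2\rangle+\frac{\varepsilon^2}J\big\langle u_{i-1}^2\mathbf 1\{\ell(\cdot,x_i)\ne*\}\big\rangle\le\Big(1+\frac{2\beta\varepsilon^2}J\Big)\langle u_{i-1}^2\rangle+2\zeta.$$
Since $u_i\le u_i'$, induction yields $\mathbb E_0\langle u_i'^2\rangle\le e^{2\beta\varepsilon^2m/J}(1+2m\zeta)\le2N^{1/16}$. Hence $\mathbb E_0e_j\le4mN^{-1/16}$, and
$$\sum_j\mathbb E_0e_j+\zeta/\beta\le kmN^{-1/16}+\zeta/\beta\le2N^{-1/25}.\tag{8}$$

*Step 4: The planted distribution.* Draw $\theta_1,\dots,\theta_J$ independently and uniformly from $[N]$. Independently for each secret $x'$, let $(j(x'),b(x'))=(j,b)$ with probability $(1+\varepsilon\psi(\theta_j,x',b))/(2J)$.

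Consider the adversary that queries as $A$ and, on the reply $(s,j,b)$, guesses $(s,\theta_j,b)$. By privacy, it succeeds with probability at most $\delta$ for each $\mathcal F$ and each choice of the $\theta_j$. It wins whenever $E$ holds and $\ell(\theta_{j(x)},x)=b(x)$.

Given the $\theta_j$, the likelihood ratio of a run with respect to the null is the product of the factors $1+\varepsilon\psi$ over the $m+1$ records. On the winning event just described, the true record contributes $1+\varepsilon$. The simulations contribute at least $\prod_ju_{\pi_j}(\theta_j)$. Averaging over the $\theta_j$ gives
$$\delta\ge(1+\varepsilon)\,\mathbb E_0\Big[\mathbf 1_E\,\big\langle u_{\pi_{j(x)}}\mathbf 1\{\ell(\cdot,x)=b(x)\}\big\rangle\prod_{j\ne j(x)}\langle u_{\pi_j}\rangle\Big].$$

By (ii) and (7), the first average is at least $\beta(1-e_{j(x)}-\zeta/\beta)$. Nonnegative numbers $a_j\ge1-d_j$ with $d_j\ge0$ satisfy $\prod_ja_j\ge1-\sum_jd_j$. Using (7) and (8), we obtain
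$$\delta\ge(1+\varepsilon)\beta\big({\Pr}_0(E)-2N^{-1/25}\big).$$
Since $\delta=(1+\varepsilon/2)\beta$ and $\varepsilon\le1$, this gives $\Pr_0(E)\le1-\varepsilon/4+2N^{-1/25}$.

By (6), some $\mathcal F$ has excess loss at least $\varepsilon/4-2N^{-1/25}-1/N\ge\varepsilon/5$. As $J\ge k/8$ and $\ln N\ge\frac12\ln|\mathcal G|$, the theorem follows. ∎
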